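# Sharp Limits of Change Point Inference for High Dimensional Time Series with a Common Linear Filter

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how small a mean change can be detected in the linear process model of Wang, Liu and Feng (2025), whose max-$L_2$ test targets changes with $\|\delta\|^2$ of order $\sqrt p/n$. We assume sub-Gaussian innovations, a well-conditioned cross-sectional covariance, a change away from the sample ends and $p/\log n\to\infty$. The lower bounds are for Gaussian innovations. For a nondecreasing sequence $\Lambda_n$, we show that some fixed filter in this model makes changes with $\|\delta\|^2\ge\sqrt p\,e^{-\Lambda_n}$ consistently detectable if and only if $\sum_n\Lambda_n^2/n^2<\infty$. One test attains all these rates without knowing the filter. If the filter of the differenced series has finitely many zeros on the unit circle, of integer orders with maximum $k$, the same test attains the sharp boundaries $\sqrt p\,n^{1-2k}$ for $\|\delta\|^2$ and $n^{1-2k}\log p$ for $\|\delta\|_\infty^2$. For these filters we also find, up to constants, the threshold for recovering the change point exactly. It is attained adaptively and depends on Diophantine properties of the zeros.

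## 1 Introduction

Temporal dependence is usually treated as a calibration problem in change point analysis. A statistic designed for independent data is recentered and rescaled by long-run variances, and it then detects changes of the same order as before. This leaves open whether the dependence itself can reveal much smaller changes. We answer that question for a standard high-dimensional model.

Suppose that $p$-dimensional observations satisfy
$$
X_i=\mu_0+\delta\,\mathbb I(i>\tau)+\epsilon_i,\qquad \epsilon_i=\Sigma^{1/2}\sum_{\ell\ge0}b_\ell Z_{i-\ell},\qquad i=1,\dots,n. \tag{1}
$$
For a known $\vartheta\in(0,1/2)$, let $\mathcal T=\mathbb Z\cap[\vartheta n,(1-\vartheta)n]$. We wish to test
$$
H_0:\delta=0\quad\text{versus}\quad H_1:\delta\ne0,\ \tau\in\mathcal T,
$$
and to estimate $\tau$ under $H_1$.

Existing tests mostly aggregate CUSUM statistics over the coordinates. The $L_2$-type tests of Horváth and Hušková (2012), Li et al. (2019) and Wang et al. (2022) are aimed at dense changes, and the $L_\infty$-type test of Jirak (2015) at sparse ones. Wang and Feng (2023) combined the two types. Wang, Liu and Feng (2025), henceforth WLF, developed such a combination under (1). Their Proposition 2.1 concerns dense signals at the scale $\|\delta\|^2\asymp\sqrt p/n$, and their Theorem 7 locates sparse signals with $\|\delta\|_\infty^2\gg\log(np)/n$. Wang et al. (2026) extended the theory to mixing and physically dependent errors, with detection scales $\sqrt p/n$ and $(\log p)/n$.

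Several lower bounds suggest that the factor $1/n$ cannot be improved. Liu, Gao and Samworth (2021) obtained the minimax rates for independent Gaussian data and studied the worst case over a class of temporal covariances. For one stationary Gaussian series, Enikeeva et al. (2020) showed that the boundary for detecting a bump depends on the noise only through its long-run variance. Keshavarz, Scott and Nguyen (2018) found the univariate CUSUM test asymptotically optimal in their increasing-domain setting. They also showed that a likelihood ratio test improves on it under fixed-domain sampling, where the serial correlations change with $n$. Their work is the closest precedent for ours.

However, Enikeeva et al. (2020) and Wang et al. (2026) bound the spectral density, or its cross-sectional average, away from zero. The model of WLF has two special features. Its spectral density has to be positive only at frequency zero, and all coordinates share one filter. A jump has energy at every frequency, so it can be sought where the noise is weakest. The $p$ coordinates allow that frequency to be learned. We make three contributions, under the assumptions of Section 2 and with lower bounds for Gaussian innovations.

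1. **The exact extent of possible improvement.** For nondecreasing $\Lambda_n$, the scale $\sqrt p\,e^{-\Lambda_n}$ is detectable for some fixed filter allowed by WLF if and only if $\sum\Lambda_n^2/n^2<\infty$. Thus $1/n$ can be replaced by $\exp(-\sqrt n/\log n)$ for a suitable filter, but by $\exp(-\sqrt{n/\log n})$ for none.

2. **Adaptation to the filter.** One test keeps its asymptotic level for all filters and attains these rates. When the zeros on the unit circle have finite integer orders, it also attains the known-filter $L_2$ and $L_\infty$ boundaries. For instance, the $L_2$ boundary for $\epsilon_i=Z_i+2Z_{i-1}+Z_{i-2}$ is $\sqrt p/n^3$.

3. **Exact location.** For the same finite-order filters, we give matching bounds for exact recovery of $\tau$, with an estimator that does not know the filter. For MA(2) noise with zeros $e^{\pm i\omega_0}$, $0<\omega_0<\pi$, the threshold is $\sqrt{p/n}+1$ if $\omega_0/\pi$ is rational. It is $\sqrt p\,n^{-2/3}+n^{-1/3}$ if $\omega_0/\pi$ is badly approximable.

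Several ingredients are classical. Spectral zeros permit perfect interpolation (Kolmogorov, 1941), and a zero at the origin speeds up estimation of a mean (Adenstedt, 1974). Very small Toeplitz eigenvalues and prediction errors are studied by Pourahmadi (1988) and Babayan and Ginovyan (2023). Our general lower bound uses the standard growth estimate for orthogonal polynomials on the circle (Simon, 2005), together with the usual priors of minimax testing (Ingster and Suslina, 2003). The statistics are complex demodulates (Bingham, Godfrey and Tukey, 1967), and the estimator is built from pairwise tests in the manner of Birgé (1983). Diophantine conditions also govern the deconvolution rates of Johnstone and Raimondo (2004).

Section 2 constructs the test, and Section 3 gives the detection boundaries. Section 4 treats location estimation, and Section 5 concludes. The proofs are in the Appendix.

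We write $\|\cdot\|=\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the Euclidean and maximum norms, and $|\mathcal A|$ for the size of a set. The positive constants $c,C$, and those implicit in $\lesssim$, $\gtrsim$ and $\asymp$, do not depend on $n,p,\tau,\delta$. They may depend on the filter unless we say otherwise. For a finitely supported sequence $w$, put $\tilde w(\omega)=\sum_sw_se^{is\omega}$. Throughout, $p=p_n$ and $n$ is sufficiently large.

## 2 Adaptive demodulated test

We work under the following assumptions.

**Assumption 1.**

(i) The entries $Z_{ij}$ of the vectors $Z_i$ are independent and identically distributed, with mean zero, variance one and sub-Gaussian norm at most $\kappa_0$.

(ii) The real filter $b=(b_\ell)_{\ell\ge0}$ does not depend on $n$, and satisfies $\ell^5b_\ell\to0$ and $\sum_\ell b_\ell\ne0$.

**Assumption 2.** The eigenvalues of $\Sigma$ lie in $[C_0,C_1]$ for constants $0<C_0\le C_1<\infty$, and $p/\log n\to\infty$.

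The conditions on the noise are Assumptions 1–3 of WLF, with $C_0$ taken positive. We place no upper bound on $p$.

Let $Y_t=X_{t+1}-X_t$ for $1\le t<n$. Then $Y_t=\delta\,\mathbb I(t=\tau)+\eta_t$, where $\eta_t=\epsilon_{t+1}-\epsilon_t$. Define
$$
B(z)=\sum_{\ell\ge0}b_\ell z^\ell,\qquad g(\omega)=|(1-e^{i\omega})B(e^{i\omega})|^2 .
$$
For complex weights $w$, write $Y(w)=\sum_tw_tY_t=w_\tau\delta+\eta(w)$. The noise term satisfies $\mathbb E\|\eta(w)\|^2=v(w)\operatorname{tr}\Sigma$, where
$$
v(w)=\frac1{2\pi}\int_{-\pi}^{\pi}|\tilde w(\omega)|^2g(\omega)\,d\omega .
$$
We therefore look for weights that are large at $\tau$ and whose Fourier transform is concentrated where $g$ is small.

Put $m=\lfloor\vartheta n/3\rfloor$, $t_0=m+1$ and $\Theta=\{\pi j/n:0\le j\le n\}$. For $1\le r\le m$, let $L_r=\lfloor m/r\rfloor$. Let $\phi^{(r)}$ be the $r$-fold convolution of the triangle $(L_r-|s|)_+$, $s\in\mathbb Z$, scaled so that $\phi^{(r)}_0=1$. It vanishes for $|s|\ge m$. Define
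$$
R_r(\theta,t)=\sum_s\phi^{(r)}_se^{-i\theta s}Y_{t+s},\qquad Q_r(\theta,t)=\|R_r(\theta,t)\|^2 .
$$
For $r=1$ and $\theta=0$, the vector $R_r$ is the usual difference of two adjacent block means.

The window centered at $t_0$ contains no change, so we use it to select a frequency. Let $\hat\theta_r$ minimize $Q_r(\theta,t_0)$ over $\Theta$, and let $\hat Q_r$ be the minimum. Let $\mathcal T_r$ consist of the multiples of $L_r$ within distance $L_r/2$ of $\mathcal T$. For a fixed level $\alpha\in(0,1)$, set
$$
\hat N_r=|\{\theta\in\Theta:Q_r(\theta,t_0)\le9\hat Q_r\}|,\qquad \hat x_r=\log\big(16r^2|\mathcal T_r|\hat N_r/\alpha\big).
$$
The test $\psi_n$ rejects $H_0$ if, for some $r\le m$ and $t\in\mathcal T_r$,
$$
Q_r(\hat\theta_r,t)>\Big(1+K\sqrt{\hat x_r/p}\Big)\hat Q_r
\quad\text{or}\quad
\|R_r(\hat\theta_r,t)\|_\infty^2>K(\hat x_r+\log p)\frac{\hat Q_r}{p}. \tag{2}
$$
The first rule is of max-$L_2$ type and the second is of max-$L_\infty$ type. The thresholds count only the frequencies that nearly attain the minimum. This avoids a loss of $\log n$ in Theorem 2 below.

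Let $v_r(\theta)$ be the value of $v$ for the weights in $R_r(\theta,t)$. It does not depend on $t$. Define
$$
v_r^*=\min_{\theta\in\Theta}v_r(\theta),\qquad \mathcal N_r(a)=\{\theta\in\Theta:v_r(\theta)\le av_r^*\},
$$
and $\bar x_r=\log\big(16r^2|\mathcal T_r||\mathcal N_r(27)|/\alpha\big)$.

**Theorem 1.** *Under Assumptions 1–2, there are constants $K,K',c>0$, depending only on $\kappa_0,C_0,C_1$, such that the following hold for all large $n$, uniformly in the filter.*

*(i) Under $H_0$, the test $\psi_n$ rejects with probability at most $\alpha+n^2e^{-cp}$.*

*(ii) Under $H_1$, it rejects with probability at least $1-\alpha-n^2e^{-cp}$ if, for some $r\le m$,*
$$
\|\delta\|^2\ge K'v_r^*\sqrt{p\,\bar x_r}\qquad\text{or}\qquad\|\delta\|_\infty^2\ge K'v_r^*(\bar x_r+\log p). \tag{3}
$$

From now on, $\psi_n$ uses this $K$. The test thus needs the bounds $\kappa_0,C_0,C_1$, but no knowledge of $b$, $\mu_0$ or $\Sigma$ itself.

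## 3 Detection boundaries

Our lower bounds concern the *Gaussian benchmark*, in which $Z_{ij}\sim N(0,1)$, $\Sigma=I_p$, $\mu_0=0$ and the filter is known. For $q\in\{2,\infty\}$, its minimax risk is
$$
\mathcal R_n^{(q)}(b,\xi)=\inf_\psi\Big\{\mathbb E_0\psi+\sup_{\tau\in\mathcal T,\ \|\delta\|_q^2\ge\xi}\mathbb E_{\tau,\delta}(1-\psi)\Big\},
$$
where the infimum is over all tests. We first consider zeros of finite order.

**Assumption 3.** There is a polynomial $A(z)=\prod_{j=1}^J(1-z/\zeta_j)^{k_j}$, with distinct $\zeta_j$ on the unit circle and integers $k_j\ge1$, such that $|(1-z)B(z)|\asymp|A(z)|$ for $|z|=1$.

Assumption 3 covers every causal ARMA filter with $B(1)\neq0$, whether or not it is invertible. The polynomial $A$ is necessarily real and has a simple zero at $1$. Put
$$
k=\max_jk_j,\qquad \mathcal Z=\{\zeta_j:k_j=k\}.
$$
If $B$ has no zero on the circle, then $k=1$ and $\mathcal Z=\{1\}$.

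**Theorem 2.** *Suppose Assumptions 1–3 hold.*

*(i) For each $\alpha$ there is a constant $C$ such that $\psi_n$ has power at least $1-\alpha-o(1)$, uniformly over all $\tau\in\mathcal T$ and all $\delta$ with*
$$
\|\delta\|^2\ge C\sqrt p\,n^{1-2k}\qquad\text{or}\qquad\|\delta\|_\infty^2\ge Cn^{1-2k}\log p .
$$

*(ii) If $\xi_n=o(\sqrt p\,n^{1-2k})$, then $\mathcal R^{(2)}_n(b,\xi_n)\to1$. If $\xi_n=o(n^{1-2k}\log p)$, then $\mathcal R^{(\infty)}_n(b,\xi_n)\to1$.*

Among these filters, $\sqrt p/n$ is therefore the Gaussian detection boundary exactly when $B$ has no multiple zero on the circle. The next theorem drops Assumption 3 and describes all the improvement that the model permits.

**Theorem 3.** *Let $\Lambda_n$ be positive and nondecreasing, and let $p/\log n\to\infty$.*

*(i) If $\sum_n\Lambda_n^2/n^2=\infty$, then every filter satisfying Assumption 1(ii) has*
$$
\limsup_{n\to\infty}\mathcal R_n^{(2)}\big(b,\sqrt p\,e^{-\Lambda_n}\big)=\limsup_{n\to\infty}\mathcal R_n^{(\infty)}\big(b,e^{-\Lambda_n}\log p\big)=1 .
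$$

*(ii) If $\sum_n\Lambda_n^2/n^2<\infty$, there is a filter satisfying Assumption 1(ii), with $b_\ell=O(\ell^{-a})$ for every $a>0$, for which both risks tend to zero. Moreover, for this filter and every $\alpha$, under Assumptions 1–2 the test $\psi_n$ has power at least $1-\alpha-o(1)$, uniformly over all $\tau\in\mathcal T$ and all $\delta$ with*
$$
\|\delta\|^2\ge\sqrt p\,e^{-\Lambda_n}\qquad\text{or}\qquad\|\delta\|_\infty^2\ge e^{-\Lambda_n}\log p .
$$

**Remark 3.1.** If $\Lambda_n=\sqrt n/(\log n)^a$ for large $n$, the series converges exactly when $a>1/2$. The proof of part (i) uses only that $b$ is nonzero, one-sided and square summable. The criterion is thus the same if the exponent $5$ in Assumption 1 is replaced by any exponent greater than one.

## 4 Location estimation

We now ask when $\tau$ can be recovered without error, a question studied for panels by Bai (2010). Under Assumption 3, a jump at $\tau$ leaves an oscillation with phase $\zeta^\tau$ at each $\zeta\in\mathcal Z$. Two locations at distance $h$ are hard to separate only if $h/n$ is small and all these phases nearly agree, up to the unknown sign of $\delta$. Accordingly, with $\gamma=\min(k,2)$, define
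$$
\rho_n(h)=\min_{\sigma=\pm1}\max_{\zeta\in\mathcal Z}|\zeta^h-\sigma|^2+(h/n)^\gamma,\qquad \rho_n=\min_{1\le h\le n}\rho_n(h),
$$
and
$$
\xi_n^{\rm loc}=n^{1-2k}\Big(\sqrt{p/\rho_n}+1/\rho_n\Big).
$$

Our estimator compares the candidate locations in pairs. Fix an even $C^\infty$ function $\varphi:\mathbb R\to[0,1]$ that equals one on $[-1/2,1/2]$ and vanishes outside $(-1,1)$. For $\theta\in\Theta$, let
$$
\hat q(\theta)=\Big\|\sum_s\varphi(s/m)e^{-i\theta s}Y_{t_0+s}\Big\|^2 .
$$
Given $t<t'$ in $\mathcal T$, put $h=t'-t$ and $\bar t=(t+t')/2$. Define real weights $w^\pm(\theta)$ as follows. If $h\le m$, let
$$
w_s^+(\theta)=\varphi\Big(\frac{s-\bar t}m\Big)\cos\{\theta(s-\bar t)\},\qquad
w_s^-(\theta)=\varphi\Big(\frac{s-\bar t}m\Big)\sin\{\theta(s-\bar t)\},
$$
except that the vanishing weight $w^-(0)$ is replaced by
$$
w_s^-(0)=\sqrt{\frac hn}\;\frac{2(s-\bar t)}h\,\varphi\Big(\frac{s-\bar t}h\Big). \tag{4}
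$$
If $h>m$, let
$$
w^\pm_s(\theta)=\varphi\Big(\frac{s-t'}m\Big)\cos\{\theta(s-t')\}\pm\varphi\Big(\frac{s-t}m\Big)\cos\{\theta(s-t)\}.
$$
In all cases, $w^+$ is symmetric and $w^-$ is antisymmetric about $\bar t$.

Set $H_\pm(\theta)=|w^\pm_{t'}(\theta)|$. When this is nonzero, set $u^\pm(\theta)=w^\pm(\theta)/w^\pm_{t'}(\theta)$. Choose $\hat\theta_\pm$ to maximize $H_\pm(\theta)/\hat q(\theta)$ over $\Theta$, and compute
$$
U(t,t')=Y\{u^+(\hat\theta_+)\}^\top\,Y\{u^-(\hat\theta_-)\}.
$$
The point $t'$ wins the comparison if $U(t,t')>0$, and $t$ wins otherwise. Let $\hat\tau$ be a point of $\mathcal T$ with the most wins. Ties and zero denominators are resolved arbitrarily. The estimator uses only the data and $\vartheta$.

**Theorem 4.** *Suppose Assumptions 1–3 hold.*

*(i) If $\tau\in\mathcal T$ and $\|\delta\|^2\ge S\xi_n^{\rm loc}$ with $S\ge1$, then*
$$
\mathrm P(\hat\tau\ne\tau)\le Ce^{-cS}+(n+1)e^{-cp}.
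$$

*(ii) In the Gaussian benchmark, if $\xi_n=o(\xi_n^{\rm loc})$, then*
$$
\liminf_{n\to\infty}\ \inf_{\tilde\tau}\ \sup_{\tau\in\mathcal T,\ \|\delta\|^2\ge\xi_n}\mathrm P(\tilde\tau\ne\tau)\ge1/2,
$$
*where the infimum is over all estimators.*

**Remark 4.1.** Take $B(z)=(1-2z\cos\omega_0+z^2)^k$ with $0<\omega_0<\pi$. Writing $\langle x\rangle$ for the distance from $x$ to $\mathbb Z$, we have
$$
\rho_n\asymp
\begin{cases}
\min_h\{\langle h\omega_0/(2\pi)\rangle^2+h/n\},&k=1,\\
\min_h\{\langle h\omega_0/\pi\rangle^2+h^2/n^2\},&k\ge2 .
\end{cases}
$$
If $\omega_0/\pi$ is rational, then $\rho_n\asymp n^{-\gamma}$.

A number $x$ is badly approximable if $\langle hx\rangle\ge c/h$ for all $h\geq1$; quadratic irrationals are examples. Dirichlet's theorem supplies, for each $N$, some $h\le N$ with $\langle hx\rangle\le1/N$. So if $\omega_0/\pi$ is badly approximable, then $\rho_n\asymp n^{-2\gamma/(\gamma+2)}$. The resulting orders of $\xi_n^{\rm loc}$ are as follows.

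| | $\omega_0/\pi$ rational | $\omega_0/\pi$ badly approximable |
|---|---|---|
| $k=1$ | $\sqrt p\,n^{-1/2}+1$ | $\sqrt p\,n^{-2/3}+n^{-1/3}$ |
| $k\ge2$ | $\sqrt p\,n^{2-2k}+n^{3-2k}$ | $\sqrt p\,n^{3/2-2k}+n^{2-2k}$ |

The detection boundary is the same in both columns. Filters with no zero on the circle have $\xi_n^{\rm loc}\asymp\sqrt{p/n}+1$.

**Remark 4.2.** Suppose $k=1$ and $n\|\delta\|^2=o(\sqrt p)$. With random signs in $\delta$, the proof of Theorem 2(ii) makes every location asymptotically indistinguishable from $H_0$, and hence from every other location. The condition $n\|\delta\|^2\to\infty$ in Theorem 7 of WLF is therefore not enough by itself for consistent location. The corresponding theorem of Wang et al. (2026) includes the factor $\sqrt p$.

## 5 Conclusion

In model (1), the long-run variance does not determine which changes can be detected. Spectral zeros away from the origin can reduce the detectable $\|\delta\|^2$ to $\sqrt p\,e^{-\Lambda_n}$. For Gaussian noise, the exact constraint on a nondecreasing $\Lambda_n$ is $\sum\Lambda_n^2/n^2<\infty$. Under Assumption 3, not knowing the filter costs at most a constant factor, both for detection and for exact location.

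These results have limits. The gains require the jump to be added after the noise is filtered, as in (1). The constants in Theorems 2 and 4 are not uniform over filters. The test is calibrated by concentration inequalities, and we have not studied it numerically. Exact asymptotic calibration, and filters that vary across coordinates, remain to be investigated.

## 6 Appendix

### 6.1 Notation

Let $T_n$ be the covariance matrix of $n$ consecutive values of the scalar process $\sum_\ell b_\ell Z_{i-\ell,1}$. Put
$$
\mathbf 1_\tau=(\mathbb I(i>\tau))_{i=1}^n,\qquad \mathbf a_\tau=T_n^{-1/2}\mathbf 1_\tau .
$$
In the Gaussian benchmark, multiplying each coordinate series by $T_n^{-1/2}$ gives $p$ independent vectors with laws $N(\delta_j\mathbf a_\tau,I_n)$.

For $\mathbf a\in\mathbb R^n$, define
$$
\mathbb P_{\mathbf a,\xi}=\Big\{\tfrac12N\big(\sqrt{\xi/p}\,\mathbf a,I_n\big)+\tfrac12N\big(-\sqrt{\xi/p}\,\mathbf a,I_n\big)\Big\}^{\otimes p}.
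$$
Thus $\mathbb P_{\mathbf a_\tau,\xi}$ is the law of the whitened data when $\delta_j=\pm\sqrt{\xi/p}$ with independent uniform signs. Under this prior, $\|\delta\|^2=\xi$.

We use the standard fact that, if the Kullback–Leibler or $\chi^2$ divergence between two laws tends to zero, then the smallest sum of errors for testing one against the other tends to one. Lemmas 6.1–6.5 are proved in Section 6.6.

### 6.2 Proof of Theorem 1

Write $\eta_r(\theta,t)$ for the noise part of $R_r(\theta,t)$. Since $2m+1<\vartheta n$, we have $R_r(\theta,t_0)=\eta_r(\theta,t_0)$ under both hypotheses.

**Step 1. The selected frequency.** Let $E_0$ be the event that
$$
\tfrac12\le\frac{Q_r(\theta,t_0)}{v_r(\theta)\operatorname{tr}\Sigma}\le\tfrac32\qquad\text{for all }r\le m,\ \theta\in\Theta .
$$
Lemma 6.1(a) with $x=cp$ gives $\mathrm P(E_0^c)\le n^2e^{-cp}$. On $E_0$,
$$
\hat\theta_r\in\mathcal N_r(3)\subset\{\theta:Q_r(\theta,t_0)\le9\hat Q_r\}\subset\mathcal N_r(27).
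$$
Hence $x_r\le\hat x_r\le\bar x_r$, where $x_r=\log(16r^2|\mathcal T_r||\mathcal N_r(3)|/\alpha)$ is deterministic. Also $\max_r\bar x_r=O(\log n)$ uniformly in the filter, so $\bar x_r\le p$ for large $n$.

**Step 2. The noise.** For each $r$, each $\theta\in\mathcal N_r(3)$ and each $t\in\mathcal T_r\cup\{t_0\}$, apply Lemma 6.1 to $\eta_r(\theta,t)$ in three ways:

- part (a) with $x=x_r$;
- part (b) with the vector $\delta$ and $x=x_r$;
- part (b) with each coordinate vector and $x=x_r+\log p$.

The event $E_1$ on which all these bounds hold satisfies
$$
\mathrm P(E_1^c)\le\sum_r6|\mathcal T_r||\mathcal N_r(3)|e^{-x_r}\le\alpha\pi^2/16<\alpha .
$$
Work on $E_0\cap E_1$, and put $v=v_r(\hat\theta_r)\le3v_r^*$. Then $C_0pv/2\le\hat Q_r\le3C_1pv/2$. For every $t\in\mathcal T_r$,
$$
\big|\|\eta_r(\hat\theta_r,t)\|^2-\hat Q_r\big|\le4C_*v\sqrt{px_r},\qquad
\|\eta_r(\hat\theta_r,t)\|_\infty^2\le C_*v(x_r+\log p).
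$$
With $K=8C_*/C_0$, neither inequality in (2) can hold under $H_0$. This proves (i).

**Step 3. Power.** Take $r$ satisfying (3), and choose $t\in\mathcal T_r$ with $|t-\tau|\le L_r/2$. By Lemma 6.2, $R_r(\hat\theta_r,t)=z\delta+\eta_r(\hat\theta_r,t)$ with $1/2\le|z|\le1$. On $E_0\cap E_1$, therefore,
$$
Q_r(\hat\theta_r,t)-\hat Q_r\ge\tfrac14\|\delta\|^2-2\|\delta\|\sqrt{C_*vx_r}-4C_*v\sqrt{px_r},
$$
$$
\|R_r(\hat\theta_r,t)\|_\infty\ge\tfrac12\|\delta\|_\infty-\sqrt{C_*v(x_r+\log p)} .
$$
The test rejects if the first quantity exceeds $\frac32KC_1v\sqrt{p\bar x_r}$, or if the square of the second exceeds $\frac32KC_1v(\bar x_r+\log p)$. Since $x_r\le\bar x_r\le p$ and $v\le3v_r^*$, condition (3) with a large enough $K'$ ensures one of these. ∎

### 6.3 Proof of Theorem 2

For (i), take $r=\nu=\deg A$. Then $L_\nu\asymp n$ and $|\mathcal T_\nu|\le C$. By Lemma 6.2 and the inequality $2\nu\ge\nu+1$, the taper $\phi^{(\nu)}$ satisfies both conditions in Lemma 6.3(a). Hence $v_\nu(\theta)\asymp n^{1-2k}\Gamma(\theta)$, with $\Gamma$ as defined in that lemma.

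Lemma 6.3(b) now gives $v_\nu^*\asymp n^{1-2k}$ and $|\mathcal N_\nu(27)|\le C$. Thus $\bar x_\nu\le\log(C/\alpha)$, and Theorem 1(ii) applies.

For (ii), fix any $\tau\in\mathcal T$. Lemma 6.4 gives
$$
\mathrm{KL}(\mathbb P_{\mathbf a_\tau,\xi},\mathbb P_{\mathbf 0,\xi})\le C\xi^2\|\mathbf a_\tau\|^4/p . \tag{5}
$$
For the maximum norm, let $\delta$ be $\sqrt\xi$ times a uniformly chosen coordinate vector. Under $H_0$, the likelihood ratio is an average of $p$ independent variables with mean one and second moment $\exp(\xi\|\mathbf a_\tau\|^2)$. The divergence of this mixture from the null law is therefore
$$
\chi^2=\{\exp(\xi\|\mathbf a_\tau\|^2)-1\}/p . \tag{6}
$$
By Lemma 6.5, $\|\mathbf a_\tau\|^2\lesssim n^{2k-1}$. So (5) and (6) tend to zero in the respective cases. ∎

### 6.4 Proof of Theorem 3

**Part (i).** Consider the scalar process with filter $b$. Let $\beta_j$ be its partial autocorrelations. Let $s_j^2$ be the error variance of the best linear predictor from $j$ past values, and let $\Phi_j(z)=\sum_{i=0}^j\Phi_{j,i}z^i$ be the prediction error filter. The Durbin–Levinson recursion (Brockwell and Davis, 1991, Proposition 5.2.1) states that $\Phi_0=1$ and
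$$
\Phi_j(z)=\Phi_{j-1}(z)-\beta_jz^j\Phi_{j-1}(1/z),\qquad s_j^2=s_{j-1}^2(1-\beta_j^2).
$$

Let $b_{\ell_0}$ be the first nonzero coefficient. The innovation that it multiplies is uncorrelated with all earlier values of the process, so $s_j^2\ge b_{\ell_0}^2$. Consequently,
$$
\sum_{j\ge1}\beta_j^2\le\log(s_0^2/b_{\ell_0}^2)<\infty .
$$
The recursion also gives $\sum_i|\Phi_{j,i}|\le\prod_{i\le j}(1+|\beta_i|)$. Successive prediction errors are uncorrelated, so the prediction error filters diagonalize $T_n$, and
$$
\|\mathbf a_\tau\|^2=\sum_{j=0}^{n-1}\frac1{s_j^2}\Big\{\sum_{i=0}^j\Phi_{j,i}\,\mathbb I(j+1-i>\tau)\Big\}^2
\le\frac n{b_{\ell_0}^2}\exp\Big(2\sum_{j\le n}|\beta_j|\Big). \tag{7}
$$

Put $\Psi_n=2\log n+2\sum_{j\le n}|\beta_j|$. Hardy's inequality,
$$
\sum_{n\ge1}\Big(\frac1n\sum_{j\le n}|\beta_j|\Big)^2\le4\sum_{j\ge1}\beta_j^2,
$$
shows that $\sum\Psi_n^2/n^2<\infty$. Since $\sum\Lambda_n^2/n^2=\infty$, we have $\Lambda_n>\Psi_n$ for infinitely many $n$. Along this subsequence, (7) gives $e^{-\Lambda_n}\|\mathbf a_\tau\|^2\le C/n$. Hence (5) with $\xi=\sqrt p\,e^{-\Lambda_n}$, and (6) with $\xi=e^{-\Lambda_n}\log p$, both tend to zero along it.

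**Part (ii).** Replacing $\Lambda_n$ by $\max(\Lambda_n,\log n)$ preserves the hypothesis and strengthens the conclusion. We may therefore assume that $\Lambda_n\ge\log n$.

**Step 1. The filter.** For $j\ge1$, set
$$
r_j=\lceil3\Lambda_{2^{j+1}}\rceil,\qquad \Delta_j=\frac{8\pi e^2}{\vartheta}\,\frac{r_j}{2^j}.
$$
By monotonicity, the sum of $\Lambda_n^2/n^2$ over $2^{j+1}\le n<2^{j+2}$ is at least $\Lambda_{2^{j+1}}^2/2^{j+3}$. Hence $\sum_jr_j^2/2^j<\infty$, that is, $\sum_jr_j\Delta_j<\infty$. Define
$$
B(z)=\prod_{j\ge1}\Big(\frac{1+z}{1+z+\Delta_j}\Big)^{r_j}.
$$
The product converges locally uniformly on $\mathbb C\setminus(-\infty,-1]$ to an analytic function without zeros. Its Taylor coefficients $b_\ell$ at the origin are real, and $B(1)>0$.

Let $|z|\le1$ and $u=1+z\neq0$. Since $\operatorname{Re}u\ge0$, we have $|u+\Delta_j|\ge\max(|u|,\Delta_j)$. Thus
$$
|B(z)|\le\min(1,|u|/\Delta_j)^{r_j}\qquad\text{for every }j. \tag{8}
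$$
As $r_j\to\infty$, this gives $|B(z)|\le C_N|u|^N$ for every $N$. Next,
$$
\frac{B'(z)}{B(z)}=\sum_j\frac{r_j\Delta_j}{u(u+\Delta_j)},
$$
and the $a$th derivative of the right side is $O(|u|^{-a-2})$. Induction then gives $|B^{(a)}(z)|\le C_a|B(z)||u|^{-2a}$.

Every derivative of $B$ is therefore bounded in the unit disc. Cauchy's estimate yields $b_\ell=O(\ell^{-a})$ for every $a$, and $\sum b_\ell=B(1)\ne0$. So Assumption 1(ii) holds.

**Step 2. The variance at frequency $\pi$.** Let $2^j\le n<2^{j+1}$ and $r=r_j$. Then $r=o(\sqrt n)$, so $r\le m$, and
$$
L_r\ge m/(2r)\ge\vartheta2^j/(8r).
$$
By Lemma 6.2, $\tilde\phi^{(r)}\le2m$, and by (8), $g\le4$. Consider $\omega\in[0,2\pi]$.

- If $|\omega-\pi|\le e\pi/L_r$, then $|1+e^{i\omega}|\le\Delta_j/e$. So (8) gives $g(\omega)\le4e^{-2r}$.
- Otherwise, Lemma 6.2 gives $\tilde\phi^{(r)}(\omega-\pi)\le2me^{-2r}$.

Since $\pi\in\Theta$, it follows that
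$$
v_r^*\le v_r(\pi)\le16m^2e^{-2r}\le n^2e^{-6\Lambda_n}\le n^{-3}e^{-\Lambda_n}.
$$
As $\bar x_r=O(\log n)$, either signal condition in the theorem implies (3) for large $n$. Theorem 1 gives the stated power. Both risks are then at most $2\alpha+o(1)$ for every $\alpha$, so they tend to zero. ∎

### 6.5 Proof of Theorem 4

**Part (i).** By enlarging $C$, we may assume that $S$ exceeds a large constant. It suffices to bound the probability that $\tau$ loses some comparison. In Steps 1–3 we fix a pair $t<t'$ that contains $\tau$, with $h=t'-t$. The constants do not depend on the pair.

**Step 1. Variances.** Consider the taper $\phi_s=\varphi\{(s-s_0)/m\}$ with any real center $s_0$. Summing by parts $\nu+1$ times, where $\nu=\deg A$, gives
$$
|\tilde\phi(\omega)|\lesssim n(1+n|\omega|)^{-\nu-1},\qquad|\omega|\le\pi .
$$
For $|\omega|\le1/m$, we have $|\tilde\phi(\omega)|\ge\cos(1)\sum_s\phi_s\gtrsim n$. So Lemma 6.3(a) applies. By Lemma 6.1(a), outside an event of probability at most $(n+1)e^{-cp}$ that is common to all pairs,
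$$
\hat q(\theta)\asymp p\,n^{1-2k}\Gamma(\theta)\qquad\text{for all }\theta\in\Theta. \tag{9}
$$

The function $\sqrt v$ is a seminorm, and $v(w)=v(\operatorname{Re}w)+v(\operatorname{Im}w)$. Lemma 6.3(a) therefore also gives
$$
v\{w^\pm(\theta)\}\lesssim n^{1-2k}\Gamma(\theta) \tag{10}
$$
for all the sinusoidal weights. The exceptional weight (4) satisfies
$$
v\{w^-(0)\}\le\sup_{|z|=1}|B(z)|^2\sum_s\{w^-_s(0)-w^-_{s-1}(0)\}^2\lesssim1/n .
$$
By Lemma 6.3(b), it obeys (10) as well.

**Step 2. Heights.** Let $\Theta_*$ consist of the grid points within $\pi/n$ of some $\omega\in[0,\pi]$ with $e^{i\omega}\in\mathcal Z$. Put $H_\pm^*=\max_{\theta\in\Theta_*}H_\pm(\theta)$. We claim that
$$
\min(H_+^*,H_-^*)^2\gtrsim\rho_n(h),\qquad \max(H_+^*,H_-^*)^2\ge1/2. \tag{11}
$$
If $h>m$, then $H_\pm\equiv1$ and $\rho_n(h)\le5$, so the claim holds.

If $h\le m$, then $2H_\pm(\theta)\ge|e^{i\theta h}\pm1|$. This gives $H_+^2+H_-^2\ge1$, and hence the second bound.

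For the first bound, take $\zeta=e^{i\omega}\in\mathcal Z$ with $\omega\in[0,\pi]$. Let $\theta',\theta''\in\Theta_*$ be adjacent grid points enclosing $\omega$. Since $|e^{i\theta'h}-e^{i\theta''h}|\ge2h/n$, we have $2H_\pm^*\ge h/n$. It follows that
$$
|\zeta^h\pm1|\le2H^*_\pm+\pi h/n\le2(1+\pi)H_\pm^* .
$$
The set $\mathcal Z$ is closed under conjugation, so this proves (11) for $k\ge2$. If $k=1$, then $0\in\Theta_*$. Thus $H_+^*\ge1$ and, by (4), $H_-^*\ge\sqrt{h/n}$, which supplies the remaining term $h/n$.

**Step 3. One comparison.** We have $\Gamma\lesssim1$ on $\Theta_*$. On the event (9), the selected frequency $\hat\theta_\pm$ therefore belongs to the deterministic set
$$
\Theta_\pm=\{\theta\in\Theta:H_\pm(\theta)\ge cH_\pm^*\Gamma(\theta)\}.
$$
Fix $\theta_\pm\in\Theta_\pm$. Write $u^\pm=u^\pm(\theta_\pm)$, $\Gamma_\pm=\Gamma(\theta_\pm)$ and $G=(\Gamma_+\Gamma_-)^{1/2}$. By (10), $v(u^\pm)\lesssim n^{1-2k}/\{(H^*_\pm)^2\Gamma_\pm\}$. Together with (11), this yields
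$$
v(u^\pm)\lesssim\frac{n^{1-2k}}{\rho_n(h)\Gamma_\pm},\qquad
\{v(u^+)v(u^-)\}^{1/2}\lesssim\frac{n^{1-2k}}{\sqrt{\rho_n(h)}\,G}. \tag{12}
$$

Let $\sigma=1$ if $\tau=t'$ and $\sigma=-1$ if $\tau=t$. Then $u^+_\tau=1$ and $u^-_\tau=\sigma$, so
$$
Y(u^+)^\top Y(u^-)=\sigma\|\delta\|^2+\sigma\delta^\top\eta(u^+)+\delta^\top\eta(u^-)+\eta(u^+)^\top\eta(u^-).
$$
This has sign $\sigma$ if each random term is at most $\|\delta\|^2/4$ in modulus.

Put $y_h=S\rho_n(h)/\rho_n\ge S$. Lemma 6.1(b) and (12) give
$$
\mathrm P\{|\delta^\top\eta(u^\pm)|>\|\delta\|^2/4\}\le\exp(-cy_h\Gamma_\pm). \tag{13}
$$
For the last term, apply Lemma 6.1(c) with $x=c_1y_hG$. By (12), the bound in that lemma is at most
$$
Cn^{1-2k}\Big\{\sqrt{\frac{c_1pS}{\rho_nG}}+\frac{c_1S\sqrt{\rho_n(h)}}{\rho_n}\Big\}.
$$
Since $G\gtrsim1$, $\rho_n(h)\le5$ and $S\ge1$, this is at most $\|\delta\|^2/4$ when $c_1$ is small. Hence
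$$
\mathrm P\{|\eta(u^+)^\top\eta(u^-)|>\|\delta\|^2/4\}\le\exp(-c_1y_hG). \tag{14}
$$

Now sum (13) over $\theta_\pm$, and (14) over the pairs $(\theta_+,\theta_-)$. Lemma 6.3(b) gives $\Gamma\gtrsim1$, so $G\gtrsim\sqrt{\Gamma_+}+\sqrt{\Gamma_-}$. It also shows that at most $Cx$ grid points have $\sqrt\Gamma\le x$. Each sum is thus at most $Ce^{-cy_h}$. The probability that (9) holds and $\tau$ loses this comparison is therefore at most $Ce^{-cy_h}$.

**Step 4. All comparisons.** For $x\ge1$, let $\mathcal H(x)=\{1\le h\le n:\rho_n(h)\le x\rho_n\}$. Let $\sigma_h$ be a minimizing sign in $\rho_n(h)$, and associate with $h\in\mathcal H(x)$ the point
$$
\Big(\big((\sigma_h\zeta^h-1)/\sqrt{\rho_n}\,\big)_{\zeta\in\mathcal Z},\ \ h/(n\rho_n^{1/\gamma})\Big)\in\mathbb C^{|\mathcal Z|}\times\mathbb R .
$$
Every coordinate has modulus at most $x$. For $h>h'$, we have
$$
|\sigma_h\zeta^h-\sigma_{h'}\zeta^{h'}|=|\zeta^{h-h'}-\sigma_h\sigma_{h'}|\qquad\text{and}\qquad\rho_n(h-h')\ge\rho_n .
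$$
So the points attached to $h$ and $h'$ differ by at least $1/2$ in some coordinate. A volume comparison gives $|\mathcal H(x)|\le Cx^{2|\mathcal Z|+1}$. Hence
$$
\sum_{h=1}^ne^{-cy_h}\le C\sum_{j\ge1}(j+1)^{2|\mathcal Z|+1}e^{-cSj}\le Ce^{-cS}.
$$
There are at most two competitors at each distance $h$, and (i) follows.

**Part (ii).** Dirichlet's simultaneous approximation theorem gives some $h\le\sqrt n$ with $\max_{\zeta\in\mathcal Z}|\zeta^h-1|\lesssim n^{-1/(2|\mathcal Z|)}$. Thus $\rho_n\to0$.

Now let $h$ attain $\rho_n$. Then $h\le n\rho_n^{1/\gamma}=o(n)$, so $\tau=\lfloor n/2\rfloor$ and $\tau+h$ both lie in $\mathcal T$. Since $\mathbb P_{\mathbf a,\xi}=\mathbb P_{-\mathbf a,\xi}$, Lemmas 6.4 and 6.5 give
$$
\mathrm{KL}(\mathbb P_{\mathbf a_{\tau+h},\xi_n},\mathbb P_{\mathbf a_\tau,\xi_n})\lesssim\min\big\{\xi_nn^{2k-1}\rho_n,\ \xi_n^2n^{4k-2}\rho_n/p\big\}.
$$
With $e_n=\xi_n/\xi_n^{\rm loc}\to0$, this minimum is at most $\max(2e_n,4e_n^2)$. The error probabilities of any estimator under the two mixtures therefore sum to at least $1-o(1)$. ∎

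### 6.6 Some useful lemmas

**Lemma 6.1.** *Under Assumptions 1–2, there is a constant $C_*$, depending only on $\kappa_0$ and $C_1$, with the following property. For deterministic weights and $x\ge1$, each bound below fails with probability at most $e^{-x}$.*

*(a) $\big|\|\eta(w)\|^2-v(w)\operatorname{tr}\Sigma\big|\le C_*v(w)(\sqrt{px}+x)$.*

*(b) $|a^\top\eta(w)|^2\le C_*x\|a\|^2v(w)$, for a given $a\in\mathbb R^p$.*

*(c) $|\eta(u)^\top\eta(u')|\le C_*\{v(u)v(u')\}^{1/2}(\sqrt{px}+x)$, if $u,u'$ are real, and $u$ is symmetric and $u'$ antisymmetric about the same point of $\frac12\mathbb Z$.*

*Proof.* We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013, Theorem 1.1). If $Z$ has independent centered entries with sub-Gaussian norms at most $\kappa_0$, then for every real matrix $M$,
$$
\mathrm P(|Z^\top MZ-\mathbb EZ^\top MZ|>y)\le2\exp\Big\{-c\min\Big(\frac{y^2}{\kappa_0^4\|M\|_F^2},\frac y{\kappa_0^2\|M\|_{\rm op}}\Big)\Big\},
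$$
where $c$ is absolute.

Write $\eta(w)=\Sigma^{1/2}\sum_if_iZ_i$, where $\sum_i|f_i|^2=v(w)$ by Parseval's identity. The form in (a) has matrix $\operatorname{Re}(\bar ff^\top)\otimes\Sigma$. Its operator norm is at most $C_1v(w)$, and its Frobenius norm is at most $C_1v(w)\sqrt p$. Applying the inequality to finite truncations and passing to the limit proves (a).

The same argument proves (c), once we check that the mean is zero. That mean equals $\operatorname{tr}\Sigma\sum_{s,s'}u_su'_{s'}g_{s-s'}$, where the Fourier coefficients $g_j$ of $g$ are even in $j$. Reflection about the common center changes the sign of the sum, so it vanishes.

Part (b) is the sub-Gaussian tail bound for sums of independent variables, applied to the real and imaginary parts. ∎

**Lemma 6.2.** *Let $L=L_r$ and $\phi=\phi^{(r)}$. Then $0\le\phi_s\le1$ for all $s$, and $\phi_s\ge1/2$ for $|s|\le L/2$. Moreover,*
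$$
0\le\tilde\phi(\omega)\le2m\min\Big(1,\frac\pi{L|\omega|}\Big)^{2r}\ \ (|\omega|\le\pi),\qquad
\tilde\phi(\omega)\ge L(2/\pi)^{2r}\ \ (|\omega|\le\pi/L).
$$

*Proof.* Let $D(s)=(L-|s|)_+$. The probability mass function $D/L^2$ has Fourier transform
$$
F(\omega)=\Big\{\frac{\sin(L\omega/2)}{L\sin(\omega/2)}\Big\}^2\ge0 .
$$
Its $r$-fold convolution is therefore largest at zero, which gives $\phi_s\le1$. That largest mass is at most $1/L$. It is at least $1/(2m)$, because the support has fewer than $2m$ points. Hence $LF^r\le\tilde\phi\le2mF^r$. The Fourier bounds follow from $F\le1$ and from $2|x|/\pi\le|\sin x|\le|x|$ on $[-\pi/2,\pi/2]$.

Next, write $\phi=\chi*D$ with $\chi$ even and nonnegative. Then
$$
\phi_t=\tfrac12\sum_s\chi_s\{D(s-t)+D(s+t)\}.
$$
It suffices to show that $D(s-t)+D(s+t)\ge D(s)$ for $s\ge0$ and $0\le t\le L/2$. If $s\ge t/2$, then $|s-t|\le s$, so $D(s-t)\ge D(s)$. If $s<t/2$, the left side equals $2L-2t\ge L$. ∎

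**Lemma 6.3.** *Under Assumptions 1(ii) and 3, let $\nu=\deg A$ and*
$$
\Gamma(\theta)=n^{2k}\prod_j\big(|e^{i\theta}-\zeta_j|+1/n\big)^{2k_j}.
$$

*(a) Suppose that $|\tilde\phi(\omega)|\lesssim n(1+n|\omega|)^{-\nu-1}$ for $|\omega|\le\pi$, and $|\tilde\phi(\omega)|\gtrsim n$ for $|\omega|\le c/n$. Then the weights $w_s=\phi_se^{-i\theta s}$ satisfy $v(w)\asymp n^{1-2k}\Gamma(\theta)$, uniformly in $\theta$.*

*(b) We have $\Gamma\gtrsim1$, and $|\{\theta\in\Theta:\Gamma(\theta)\le x^2\}|\le Cx$ for all $x>0$. If $|e^{i\theta}-\zeta|\le\pi/n$ for some $\zeta\in\mathcal Z$, then $\Gamma(\theta)\lesssim1$. Finally, $n^{1-2k}\Gamma(0)\asymp1/n$.*

*Proof.* We have $v(w)=(2\pi)^{-1}\int_{-\pi}^\pi|\tilde\phi(x)|^2g(\theta+x)\,dx$. The inequality
$$
|e^{i(\theta+x)}-\zeta_j|\le(|e^{i\theta}-\zeta_j|+1/n)(1+n|x|)
$$
gives $g(\theta+x)\lesssim n^{-2k}\Gamma(\theta)(1+n|x|)^{2\nu}$. Integration yields the upper bound in (a).

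For the lower bound, delete from $[-c/n,c/n]$ all $x$ with $\min_j|e^{i(\theta+x)}-\zeta_j|<c'/n$. If $c'$ is small, at least half of the interval remains. On the remaining set,
$$
|e^{i\theta}-\zeta_j|+1/n\lesssim|e^{i(\theta+x)}-\zeta_j|\qquad\text{for every }j,
$$
so $g(\theta+x)\gtrsim n^{-2k}\Gamma(\theta)$ there. This proves (a).

For (b), let $\zeta_j$ be a zero nearest to $e^{i\theta}$. The other factors of $\Gamma$ are bounded above and below, so
$$
\Gamma(\theta)\asymp n^{2(k-k_j)}\big(1+n|e^{i\theta}-\zeta_j|\big)^{2k_j}.
$$
All the assertions follow, because $1\le k_j\le k$, the grid has mesh $\pi/n$, and the zero at $1$ is simple. ∎

**Lemma 6.4.** *If $\|\mathbf a\|^2\le M$ and $\|\mathbf a'\|^2\le M$, then, for an absolute constant $C$,*
$$
\mathrm{KL}(\mathbb P_{\mathbf a',\xi},\mathbb P_{\mathbf a,\xi})\le C\min(\xi,\ \xi^2M/p)\,\|\mathbf a-\mathbf a'\|^2 .
$$

*Proof.* Put $y=\xi/p$. By joint convexity, the divergence for one coordinate is at most $y\|\mathbf a-\mathbf a'\|^2/2$. This settles the case $yM\ge1$.

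Suppose that $yM<1$. The density of one coordinate with respect to $N(0,I_n)$ is
$$
f_{\mathbf a}(x)=e^{-y\|\mathbf a\|^2/2}\cosh(\sqrt y\,\mathbf a^\top x)\ge e^{-1/2},
$$
and $\mathbb E_0(f_{\mathbf a}f_{\mathbf a'})=\cosh(y\,\mathbf a^\top\mathbf a')$. The divergence for one coordinate is at most the $\chi^2$ divergence, and hence at most
$$
e^{1/2}\,\mathbb E_0(f_{\mathbf a}-f_{\mathbf a'})^2=e^{1/2}\sum_{j\ge1}\frac{y^{2j}}{(2j)!}\big\|\mathbf a^{\otimes2j}-\mathbf a'^{\otimes2j}\big\|^2 .
$$
By telescoping, the squared norm is at most $(2j)^2M^{2j-1}\|\mathbf a-\mathbf a'\|^2$. The series is thus at most $Cy^2M\|\mathbf a-\mathbf a'\|^2$. Summing over the $p$ coordinates completes the proof. ∎

**Lemma 6.5.** *Under Assumptions 1(ii) and 3, for $1\le\tau<\tau+h\le n$,*
$$
\|\mathbf a_\tau\|^2\lesssim n^{2k-1},\qquad \min_{\sigma=\pm1}\|\mathbf a_\tau-\sigma\mathbf a_{\tau+h}\|^2\lesssim n^{2k-1}\rho_n(h).
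$$

*Proof.* Let $P(z)=A(z)/(1-z)$. Let $\mathbf P$ be the $n\times n$ lower triangular Toeplitz matrix formed from its coefficients. Since $|B|\gtrsim|P|$ on the circle, $T_n$ dominates a constant multiple of the covariance matrix of the moving average with filter $P$. Discarding the innovations before time one shows that the latter matrix dominates $\mathbf P\mathbf P^\top$. Hence
$$
x^\top T_n^{-1}x\lesssim\|\mathbf P^{-1}x\|^2\qquad\text{for all }x\in\mathbb R^n .
$$

Write $1/A(z)=\sum_{\ell\ge0}d_\ell z^\ell$, with $d_\ell=0$ for $\ell<0$. Then $(\mathbf P^{-1}\mathbf 1_\tau)_i=d_{i-\tau-1}$. By partial fractions, $d_\ell=\sum_jq_j(\ell)\zeta_j^{-\ell}$ for $\ell\ge0$, where $q_j$ is a polynomial of degree $k_j-1$. Thus $|d_\ell|\lesssim(1+\ell)^{k-1}$, which proves the first bound.

For the second bound, we estimate $\sum_{\ell=0}^{n}(d_\ell-\sigma d_{\ell-h})^2$. The terms with $\ell<h$ contribute at most $Ch^{2k-1}\le Cn^{2k-1}(h/n)^\gamma$. For $h\le\ell\le n$,
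$$
d_\ell-\sigma d_{\ell-h}=\sum_j\zeta_j^{-\ell}\Big[q_j(\ell)(1-\sigma\zeta_j^h)+\sigma\zeta_j^h\{q_j(\ell)-q_j(\ell-h)\}\Big].
$$
Zeros of order below $k$, and nonconstant $q_j$, occur only when $k\ge2$. Therefore
$$
|d_\ell-\sigma d_{\ell-h}|\lesssim n^{k-1}\max_{\zeta\in\mathcal Z}|\zeta^h-\sigma|+\mathbb I(k\ge2)\,n^{k-2}h .
$$
Squaring, summing over $\ell$ and minimizing over $\sigma$ gives the result. ∎
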